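# NECESSARY AND SUFFICIENT CONDITIONS FOR FRÉCHET DIFFERENTIABILITY OF NONDEGENERATE M-FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Key Words:** M-estimators, Robustness, Fréchet derivative, Kolmogorov, Lévy and Prokhorov metrics, Averaged oscillation, Zygmund smoothness, Empirical distribution function.

**Mathematics subject classification:** primary 62E20, secondary 62G35.

**Abbreviated Title:** Exact Conditions for Fréchet Differentiability.

## 1. INTRODUCTION

Clarke (1986), extending Clarke (1983), proved that an M-functional can be Fréchet differentiable even though its psi function has corners. His theorem asks for a bounded psi function that is Lipschitz in the parameter, and for uniform control of the generalized Jacobians of the estimating equations near the underlying distribution. It does not say how much of this is needed. The same paper leaves one case open, that of an empirical distribution with an observation exactly at a corner.

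In this paper the sufficient conditions are replaced by exact ones, and the open case is decided. The psi function is taken to be bounded and continuous in the parameter. For the converse it must satisfy a mild nondegeneracy condition.

Let $\mathcal G$ be the set of Borel probability distributions on a separable metric space $R$. Write $E$ for the real line, and let $\Theta\subset E^r$ be open. Given $\psi:R\times\Theta\to E^r$, an M-functional $T$ selects a point $T[G]$ from the set $I(\psi,G)$ of solutions of

$$K_G(\tau)=\int_R\psi(x,\tau)\,dG(x)=0. \tag{1.1}$$

Fréchet differentiability at $F$ with respect to a metric $d_*$ refers to an expansion

$$T[G]-T[F]-T_F'(G-F)=o(d_*(G,F)), \tag{1.2}$$

where $T_F'$ is linear on the span of the differences of members of $\mathcal G$. Derivatives are required throughout to be bounded, in the sense that $T'_F(G-F)=O(d_*(G,F))$, as they are in Clarke's theorem. The metrics of most interest are those of Kolmogorov, Lévy and Prokhorov, denoted $d_k,d_L,d_p$.

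Besides control of derivatives in $\tau$, there is a second established route to (1.2). It goes back to Boos and Serfling (1980), and assumes that $\psi(\cdot,\tau)$ is continuous in $\tau$ for the total variation norm. Bednarski, Clarke and Kolkiewicz (1991) gave conditions for locally uniform differentiability, and showed that estimators with locally uniform expansions are asymptotically equivalent to M-estimators. Bednarski and Clarke (1998) deduced differentiability in the Cramér–von Mises norm from statistical regularity of the functional. Dudley, Sidenko and Wang (2009) proved analyticity of the functionals based on $t$ likelihoods. Weaker derivatives are treated by Heesterman and Gill (1992) and by Fasano, Maronna, Sued and Yohai (2012). We know of no earlier condition on $\psi$ that is both necessary and sufficient.

There are three principal results.

1. Theorem 4.1 gives conditions $B_1$–$B_3$ under which roots exist near a root $\theta$ of $K_F$, and all of them obey (1.2). It contains Theorem 4.1 of Clarke (1986) and the variation norm criterion. If the values of $\psi(\cdot,\theta)$ lie in no closed half space through the origin, and contamination of size $s$ moves a distribution by at most $s$, the conditions are also necessary for such an expansion with a derivative of full rank. For $d_k,d_L,d_p$ and arbitrary $F$ they are written explicitly in terms of $\psi$ and $F$.

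2. Theorem 4.2 treats location, and location with scale, with a bounded continuous score $\chi$. It assumes a bounded, continuous, positive density and a nonsingular derivative of $K_F$ at $\theta$. A selection of roots differentiable for $d_k$ or $d_L$ exists if and only if $\chi$ has bounded variation and
$$\int_E|\chi(x+h)-2\chi(x)+\chi(x-h)|\,dx=o(h)\qquad(h\downarrow0). \tag{1.3}$$
This is smoothness in the mean in the sense of Zygmund (1945). It admits some monotone scores whose derivative vanishes almost everywhere, which neither of the two earlier routes can reach.

3. Theorem 5.1 and Corollary 5.1 give the exact conditions at an empirical distribution. With an observation at a corner, the answer depends on the metric.

Section 2 introduces the conditions, and section 3 contains the lemmas on roots. Differentiability is treated in section 4 and the examples in section 5. The estimate which makes the conditions explicit is proved in the appendix.

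## 2. A DISCUSSION OF DEFINITIONS AND CONDITIONS B

Fix $F\in\mathcal G$ and $\theta\in\Theta$. Write $\psi_\tau=\psi(\cdot,\tau)$, and let $U_\delta(\cdot)$ denote an open ball of radius $\delta$. The relation $u=o(v)$ means that for each $\eta>0$ we have $|u|\le\eta v$ whenever $v$ is small enough, the value $v=0$ included.

**Conditions B:**

$B_0$: $K_F(\theta)=0$. For some closed ball $D\subset\Theta$ centred at $\theta$, the function $\psi$ is bounded on $R\times D$, Borel in $x$, and continuous in $\tau\in D$ for each $x$.

$B_1$: $K_F$ is differentiable at the point $\theta$, with nonsingular derivative $M$.

$B_2$: $\int\psi_\theta\,d(G-F)=O(d_*(G,F))$ as $d_*(G,F)\to0$.

$B_3$: $\int(\psi_\tau-\psi_\theta)\,d(G-F)=o\big(|\tau-\theta|+d_*(G,F)\big)$.

Condition $B_0$ is assumed throughout. By dominated convergence it makes every $K_G$ continuous on $D$. Condition $B_2$ is assumption (4.1) of Clarke (1986). Condition $B_3$ is a deterministic counterpart of the stochastic equicontinuity conditions of Huber (1967) and Pollard (1985).

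Since roots need not be locally unique, the expansion is formulated for all roots near $\theta$.

**Definition 2.1:** *The root $\theta$ is Fréchet differentiable at $F$ with respect to $d_*$ if there are a ball $U_\kappa(\theta)\subset D$ and a linear map $T_F'$ such that $I(\psi,G)\cap U_\kappa(\theta)$ is nonempty for all $G$ near $F$, and*

$$\sup_{\tau\in I(\psi,G)\cap U_\kappa(\theta)}|\tau-\theta-T_F'(G-F)|=o(d_*(G,F)), \tag{2.1}$$

$$T_F'(G-F)=O(d_*(G,F)). \tag{2.2}$$

*The derivative has full rank if $T'_F$ maps onto $E^r$.*

The converse results use two further assumptions:

$$d_*((1-s)G+sH,\,G)\le s\quad\text{for all }G,H\in\mathcal G,\ 0\le s\le1; \tag{2.3}$$

$$\text{for each unit vector }u\in E^r\text{ there is an }x\text{ with }u\cdot\psi(x,\theta)>0. \tag{2.4}$$

The metrics $d_k,d_L,d_p$ satisfy (2.3). Since $K_F(\theta)=0$, assumption (2.4) holds whenever $\psi_\theta$ has a nonsingular covariance matrix under $F$.

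**Remark 2.1:** Under Definition 2.1 every functional that takes its root from $U_\kappa(\theta)$ satisfies (1.2). This includes the root nearest to $\theta$, which is the one used by Clarke. If the root is locally unique, (2.1) is simply (1.2). Under (2.3) and (2.4), Lemma 3.3 shows that (2.2) is automatic when $B_2$ holds, and that full rank is automatic when $K_F$ is Lipschitz at $\theta$. For the usual metrics and a nondegenerate $\psi$, the definition therefore adds nothing to (1.2) in Clarke's setting. Expansions whose linear term violates (2.2) are not considered here.

Conditions $B_2$ and $B_3$ involve every distribution near $F$. We now show how to eliminate $G$ from them. For a bounded real Borel function $g$ and $0<\epsilon<1$, put $\operatorname{osc}(g,J)=\sup_Jg-\inf_Jg$ and

$$W_p(g,\epsilon)=\epsilon\operatorname{osc}(g,R)+\int_R\operatorname{osc}(g,U_\epsilon(x))\,dF(x).$$

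When $R=E$, let $Q(u)=\inf\{x:F(x)\ge u\}$ for $0<u<1$. Set $Q(u)=-\infty$ for $u\le0$ and $Q(u)=\infty$ for $u\ge1$. With all intervals intersected with $E$, put

$$W_k(g,\epsilon)=\int_0^1\operatorname{osc}\big(g,[Q(u-\epsilon),Q(u+\epsilon)]\big)\,du,$$

$$W_L(g,\epsilon)=\int_0^1\operatorname{osc}\big(g,[Q(u-\epsilon)-\epsilon,\,Q(u+\epsilon)+\epsilon]\big)\,du.$$

For vector functions, $W_*$ is summed over the components. These are versions, adapted to $F$, of the averaged modulus of Sendov and Popov (1988). Related first order bias calculations are given by Rieder (1994, Chapter 5).

**Theorem 2.1:** *Let $d_*$ be $d_p$, or let $R=E$ and $d_*$ be $d_k$ or $d_L$. For every $F$, every bounded real Borel function $g$ and $0<\epsilon<1/2$,*

$$\tfrac14W_*(g,\epsilon)\le\sup_{d_*(G,F)\le\epsilon}\Big|\int g\,d(G-F)\Big|\le W_*(g,2\epsilon).$$

The proof is in the appendix.

## 3. EXISTENCE AND DISPLACEMENT OF SOLUTIONS TO EQUATIONS

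Conditions $B_1$ and $B_3$ together are equivalent to

$$K_G(\tau)-K_G(\theta)-M(\tau-\theta)=o\big(|\tau-\theta|+d_*(G,F)\big),\qquad M\text{ nonsingular}. \tag{3.1}$$

Indeed, adding them gives (3.1). Conversely, the case $G=F$ of (3.1) is $B_1$, and subtracting that case gives $B_3$.

The first lemma uses Brouwer's theorem in a familiar way; compare Aitchison and Silvey (1958) and Halkin (1974).

**Lemma 3.1:** *Under conditions B there are $\kappa,C>0$ such that, for all $G$ near $F$, the set $I(\psi,G)\cap U_\kappa(\theta)$ is nonempty and each of its points satisfies $|\tau-\theta|\le Cd_*(G,F)$.*

**Proof:** Write $d=d_*(G,F)$. By (3.1) and $B_2$ there are $\kappa$ and $C$ for which

$$|\tau-\theta-M^{-1}K_G(\tau)|\le\tfrac12|\tau-\theta|+\tfrac12Cd\qquad\text{if }|\tau-\theta|\le\kappa,\ d\le\kappa.$$

At a root this gives the stated bound. If also $Cd<\kappa$, the continuous map $\tau\mapsto\tau-M^{-1}K_G(\tau)$ takes the closed ball of radius $Cd$ about $\theta$ into itself. It has a fixed point, and this is a root. ∎

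The difficulty in the converse is that (2.1) concerns only pairs $(\tau,G)$ with $K_G(\tau)=0$, whereas (3.1) concerns all pairs. The next lemma makes a prescribed $\tau$ into a root by contaminating $G$.

**Lemma 3.2:** *Assume (2.4). There are a finite set $Z\subset R$ and $b>0$ such that, for every $\tau$ near $\theta$ and every $v\in E^r$ with $|v|\le b$, some distribution $H$ on $Z$ has $K_H(\tau)=v$.*

**Proof:** By compactness of the unit sphere there are a finite $Z$ and $b>0$ such that $\max_{x\in Z}u\cdot\psi(x,\theta)\ge2b$ for all unit vectors $u$. By $B_0$,

$$\gamma(\tau)=\max_{x\in Z}|\psi(x,\tau)-\psi(x,\theta)|\to0\qquad(\tau\to\theta). \tag{3.2}$$

When $\gamma(\tau)\le b$, the support function of the convex hull of $\psi(Z,\tau)$ is at least $b$ on the unit sphere. The hull then contains the closed ball of radius $b$ about the origin. ∎

Given such a $\tau$ and any $G$, let $\ell=|K_G(\tau)|$. Take $H$ on $Z$ with $K_H(\tau)=-bK_G(\tau)/\ell$, or any $H$ on $Z$ if $\ell=0$. Then

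$$\tilde G=(1-s)G+sH,\quad s=\frac{\ell}{b+\ell},\qquad\text{satisfies }K_{\tilde G}(\tau)=0. \tag{3.3}$$

Here $s$ and $H$ depend on $G$ only through $K_G(\tau)$.

**Lemma 3.3:** *Assume (2.3), (2.4) and the requirements of Definition 2.1, except possibly (2.2). Then $T_F'(G-F)=AK_G(\theta)$ for some $r\times r$ matrix $A$. If $K_F(\tau)=O(|\tau-\theta|)$, then $A$ is nonsingular.*

**Proof:** Put $G_t=(1-t)F+tG$, so that $d_*(G_t,F)\le t$. If $K_G(\theta)=0$, then $\theta$ is a root for each $G_t$. Hence (2.1) gives $tT'_F(G-F)=o(t)$, and so $T'_F(G-F)=0$.

Every element of the domain of $T_F'$ is a multiple of a difference $G'-G''$ of distributions. Suppose $K_{G'}(\theta)=K_{G''}(\theta)$. Apply (3.3) at $\tau=\theta$ to both distributions, with the same $s<1$ and $H$. The preceding paragraph and subtraction give $(1-s)T'_F(G'-G'')=0$. Thus $T_F'$ vanishes on the kernel of the map $\nu\mapsto\int\psi_\theta\,d\nu$, and so factors through that map. This gives $A$.

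For the last assertion, suppose $AK_G(\theta)=0$, and let $\tau_t\in U_\kappa(\theta)$ be a root for $G_t$. By (2.1), $\tau_t-\theta=o(t)$. Therefore

$$tK_G(\tau_t)=-(1-t)K_F(\tau_t)=o(t),$$

and $K_G(\theta)=0$. By Lemma 3.2, $K_G(\theta)$ can be any vector of length at most $b$. Hence $A$ is injective. ∎

## 4. FRÉCHET DIFFERENTIABILITY

**Theorem 4.1:** *Assume $B_0$.*

*(i) For any metric $d_*$, conditions $B_1$–$B_3$ imply that the root $\theta$ is Fréchet differentiable at $F$, with*

$$T_F'(G-F)=-M^{-1}\int_R\psi(x,\theta)\,d(G-F)(x). \tag{4.1}$$

*(ii) Under (2.3) and (2.4), the root $\theta$ is Fréchet differentiable at $F$ with a derivative of full rank if and only if $B_1$–$B_3$ hold.*

*(iii) For $d_p$, and for $d_k$ and $d_L$ when $R=E$, conditions $B_2$ and $B_3$ are respectively equivalent to*

$$W_*(\psi_\theta,\epsilon)=O(\epsilon)\qquad\text{and}\qquad\sup_{|\tau-\theta|\le\epsilon}W_*(\psi_\tau-\psi_\theta,\epsilon)=o(\epsilon). \tag{4.2}$$

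**Proof:** Write $d=d_*(G,F)$. By Lemma 3.1, roots in $U_\kappa(\theta)$ exist and satisfy $|\tau-\theta|\le Cd$. For these roots (3.1) gives $K_G(\theta)+M(\tau-\theta)=o(d)$ uniformly. This proves (i). Under (2.4) the map (4.1) has full rank by Lemma 3.2, which proves sufficiency in (ii).

For necessity, let $A$ be given by Lemma 3.3. Full rank makes $A$ nonsingular, so that (2.2) gives $B_2$. Put $M=-A^{-1}$. It remains to prove (3.1).

Given $\tau$ near $\theta$ and $G$ near $F$, write $t=|\tau-\theta|$ and $\ell=|K_G(\tau)|$. Form $\tilde G$ as in (3.3), and let

$$\xi=\tau-\theta-AK_{\tilde G}(\theta).$$

Since $K_{\tilde G}(\tau)=0$, we have $M\xi=M(\tau-\theta)-\{K_{\tilde G}(\tau)-K_{\tilde G}(\theta)\}$. Substituting the definition of $\tilde G$ gives

$$K_G(\tau)-K_G(\theta)-M(\tau-\theta)=s\{K_G(\tau)-K_G(\theta)\}-s\{K_H(\tau)-K_H(\theta)\}-M\xi. \tag{4.3}$$

The first term on the right has length at most $(\ell/b)(\ell+O(d))$, and the second at most $(\ell/b)\gamma(\tau)$. By (2.3), $d_*(\tilde G,F)\le d+\ell/b$. As $\tau$ is a root for $\tilde G$, (2.1) gives $\xi=o(d+\ell)$. Consequently for each $\eta>0$ there is a $\delta(\eta)>0$ such that

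$$|K_G(\tau)-K_G(\theta)-M(\tau-\theta)|\le\eta(d+\ell)\qquad\text{if }d,t,\ell\le\delta(\eta). \tag{4.4}$$

It is not yet known that $\ell$ is small when $d$ and $t$ are small. Taking $\eta=1/2$ and using $B_2$, we find $\delta_0,C_1>0$ such that

$$\ell\le C_1(d+t)\qquad\text{if }d,t,\ell\le\delta_0.$$

Choose $\delta_1\le\delta_0$ so that $2C_1\delta_1<\delta_0$, and so that $|K_G(\theta)|<\delta_0$ when $d\le\delta_1$. For such $G$, the continuous function $|K_G|$ cannot take the value $\delta_0$ on the ball $t\le\delta_1$. It is below $\delta_0$ at the centre, and hence throughout the ball. Thus $\ell\le C_1(d+t)$ whenever $d,t\le\delta_1$. Now (4.4) yields (3.1), and (ii) is proved.

Finally, $B_2$ says that the supremum of its left side over $d\le\epsilon$ is $O(\epsilon)$. Likewise $B_3$ says that the supremum of its left side over $d\le\epsilon$, $|\tau-\theta|\le\epsilon$ is $o(\epsilon)$. Theorem 2.1, applied to each component, gives (iii). ∎

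**Remark 4.1:** The hypotheses of Theorem 4.1 of Clarke (1986) include $B_0$–$B_2$. His condition $A_4'$ and the continuity of the derivative of $K_F$ place the generalized Jacobian $\partial K_G(\tau)$ within any given distance $\eta$ of $M$, for $(\tau,G)$ near $(\theta,F)$. By the mean value inclusion (F.H. Clarke 1983, Proposition 2.6.5), the left side of (3.1) then has length at most $\eta|\tau-\theta|$. His theorem is therefore contained in (i).

For continuous $g$ on $E$ with total variation $\operatorname{Var}(g)$, integration by parts gives

$$\Big|\int g\,d(G-F)\Big|\le\operatorname{Var}(g)\,d_k(G,F). \tag{4.5}$$

So the variation norm condition, $\operatorname{Var}(\psi_\tau-\psi_\theta)\to0$, bounds the left side of $B_3$ by $\eta\,d_k(G,F)$. Each of the two earlier routes uses just one of the two terms allowed in $B_3$.

**Corollary 4.1:** *Let $R=E^m$ and $K_F(\theta)=0$, and let $\psi$ be bounded and Lipschitz on $R\times D$. Suppose that $\psi$, as a function of both arguments, is differentiable at $(x,\theta)$ for $F$-almost every $x$. If $\int(\partial\psi/\partial\tau)(x,\theta)\,dF(x)$ is nonsingular, then $\theta$ is Fréchet differentiable at $F$ with respect to $d_p$.*

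**Proof:** Dominated convergence gives $B_1$. Boundedness and the Lipschitz condition give the first part of (4.2), and also $\operatorname{osc}(\psi_\tau-\psi_\theta,R)=O(|\tau-\theta|)$ in each component. In each component the quantity

$$\epsilon^{-1}\sup_{|\tau-\theta|\le\epsilon}\operatorname{osc}(\psi_\tau-\psi_\theta,U_\epsilon(x))$$

is bounded, and tends to zero wherever $\psi$ is differentiable at $(x,\theta)$. Dominated convergence gives the second part of (4.2). ∎

We turn to location, and to location with scale. Let $R=E$, let $\chi:E\to E^r$, and take

$$\psi(x,\tau)=\chi(x-\tau)\quad(r=1)\qquad\text{or}\qquad\psi(x,\tau)=\chi\Big(\frac{x-\tau_1}{\tau_2}\Big)\quad(r=2). \tag{4.6}$$

An affine change of the observations alters $d_k,d_L,d_p$ by at most constant factors. We therefore take $\theta=0$ or $\theta=(0,1)$ respectively. Write $\Delta_h^2\chi(x)=\chi(x+h)-2\chi(x)+\chi(x-h)$.

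In these models necessity holds even if only one choice of root is known to be differentiable. By a *differentiable selection* we mean a functional defined near $F$, with $T[G]\in I(\psi,G)$ and $T[F]=\theta$, that satisfies (1.2) and (2.2).

**Theorem 4.2:** *Let $\psi$ be given by (4.6), with $\chi$ bounded and continuous. Let $F$ have a bounded, continuous, strictly positive density $f$. Suppose that $K_F(\theta)=0$ and that $B_1$ holds. The following are equivalent.*

*(a) $\chi$ has bounded variation on $E$ and satisfies (1.3).*

*(b) The root $\theta$ is Fréchet differentiable at $F$ with respect to each of $d_k,d_L,d_p$.*

*(c) There is a differentiable selection for $d_k$ or for $d_L$.*

*(d) $\chi$ has bounded variation on $E$ and there is a differentiable selection for $d_p$.*

The proof needs a lemma and the identity

$$\int_E\operatorname{Var}(g,[x-w,x+w])\,dx=2w\operatorname{Var}(g). \tag{4.7}$$

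This holds because the integrand is the increment over $[x-w,x+w]$ of the monotone function $y\mapsto\operatorname{Var}(g,(-\infty,y])$. Put $z_\tau(x)=(x-\tau_1)/\tau_2$. The location model corresponds to $\tau_2=1$.

**Lemma 4.1:** *Let $\chi$ be real, continuous and of bounded variation, and let it satisfy (1.3). Let $F$ have a bounded density $f$. Then*

$$\int(\chi\circ z_\tau-\chi)\,d(G-F)=o(\epsilon)$$

*uniformly over $|\tau-(0,1)|\le\epsilon$ and $d_k(G,F)\le\epsilon$.*

**Proof:** Fix integers $m,N\ge2$. Let $V$ be the variation of $\chi$, and $V_N$ its variation on $\{|x|\ge N-1\}$. Take $\epsilon\le1/2$ and put

$$h=\epsilon/m,\qquad\omega=h^{-1}\int|\Delta_h^2\chi|\,dx.$$

By (1.3), $\omega\to0$ as $\epsilon\to0$. Also $\omega$ is the average over $x_0\in[0,h)$ of $\sum_j|\Delta_h^2\chi(x_0+jh)|$. Choose $x_0$ for which this sum is at most $\omega$, and put $x_j=x_0+jh$.

Let $c_j$ be the increment and $v_j$ the variation of $\chi$ over $[x_j,x_{j+1}]$. Then

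$$\sum_j|c_j-c_{j-1}|\le\omega,\qquad\zeta=\sum_j(v_j-|c_j|)\to0.$$

The second statement holds because the variation sums of a continuous function of bounded variation converge to its variation as the mesh tends to zero. Let $\chi_h$ be the piecewise linear interpolant of $\chi$ at the points $x_j$, and let $g=\chi-\chi_h$. We estimate the contributions of $g$ and $\chi_h$ separately.

On the cell $[x_j,x_{j+1})$ we have $|g|\le v_j$. Group the cells into blocks $J$ of $m$ consecutive cells. In any block, the largest $|c_j|$ is at most the mean of the $|c_j|$ plus the sum of the $|c_j-c_{j-1}|$ over that block. Therefore

$$\sum_J\sup_J|g|\le\zeta+V/m+\omega.$$

Each $z_\tau^{-1}(J)$ is an interval of length at most $2\epsilon$. Its mass under $F+G$ is thus at most $C\epsilon$, where $C=4\sup f+2$. The same is true of $J$ itself, so

$$\Big|\int(g\circ z_\tau-g)\,d(G-F)\Big|\le2C\epsilon(\zeta+V/m+\omega). \tag{4.8}$$

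The derivative $q$ of $\chi_h$ is the step function equal to $c_j/h$ on $[x_j,x_{j+1})$. It has $\int|q|\le V$ and $\operatorname{Var}(q)\le\omega/h$. Moreover

$$\operatorname{Var}(\chi_h\circ z_\tau-\chi_h)=\int|\tau_2^{-1}q\circ z_\tau-q|\,dx\le\epsilon V+\int|q\circ z_\tau-q|\,dx.$$

For $|x|\le N$ we have $|z_\tau(x)-x|\le2(1+N)\epsilon$. By (4.7), this range contributes at most $4(1+N)m\omega$ to the last integral. When $\epsilon$ is small, $h<1/2$ and $|z_\tau(x)|\ge N-1/2$ for all $|x|>N$. That range then contributes at most $(1+\tau_2)V_N\le3V_N$.

Combining these bounds with (4.5) and (4.8) gives

$$\limsup_{\epsilon\to0}\ \epsilon^{-1}\sup_{\tau,G}\Big|\int(\chi\circ z_\tau-\chi)\,d(G-F)\Big|\le2CV/m+3V_N.$$

Let $m,N\to\infty$. ∎

**Proof of Theorem 4.2:** For distances from $F$ we have the standard inequalities

$$d_L\le d_k\le(1+\sup f)\,d_L\le(1+\sup f)\,d_p. \tag{4.9}$$

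So differentiability for $d_k$ and for $d_L$ are equivalent, and either implies differentiability for $d_p$.

Under (a), conditions $B_2$ and $B_3$ for $d_k$ follow from (4.5) and Lemma 4.1. Theorem 4.1(i) and (4.9) give (b). Clearly (b) implies (c).

Any differentiable selection has the derivative (4.1). To see this, put $\tau_t=T[(1-t)F+tG]$, so that $\tau_t=\theta+tT'_F(G-F)+o(t)$. Divide the equation $(1-t)K_F(\tau_t)+tK_G(\tau_t)=0$ by $t$ and let $t\to0$. The result is $MT'_F(G-F)+K_G(\theta)=0$.

Assume (c). By (2.2) and (4.1), $|K_G(\theta)|\le Cd_k(G,F)$ near $F$. Let $\varphi$ be continuously differentiable, with compact support and $|\varphi|\le1$. Since $f$ is continuous and positive, $F+t\varphi$ is a distribution function for small $t>0$. Hence $|\int\chi\varphi'\,dx|\le C$, with $C$ independent of $\varphi$. The distributional derivative of $\chi$ is therefore a finite measure. As $\chi$ is continuous, it has bounded variation. Together with (4.9) this gives (d).

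Assume (d). First, (2.4) holds. Otherwise $u\cdot\chi\le0$ everywhere for some unit vector $u$. Since this function is continuous and has mean zero under a positive density, it vanishes identically. Then $u\cdot K_F\equiv0$, contrary to $B_1$.

Fix a component $\chi_i$ and $N\ge2$. Choose $c>0$ with $2c\le f$ on $[-N,N+1]$. For $0<h\le1$, let $\sigma$ equal the sign of $\Delta_h^2\chi_i$ on $[-N,N]$ and vanish elsewhere. Let $G_h$ have density

$$f(x)+c\{\sigma(x-h)-\sigma(x)\}.$$

This distribution arises from $F$ by moving the mass $c\sigma^+(x)\,dx$ from $x$ to $x+h$, and the mass $c\sigma^-(x)\,dx$ from $x+h$ to $x$. Hence $d_p(G_h,F)\le h$. For bounded Borel $g$,

$$\int g\,d(G_h-F)=c\int\sigma(x)\{g(x+h)-g(x)\}\,dx. \tag{4.10}$$

In particular $K_{G_h}(\theta)=O(h)$, by (4.7).

Let $e_1$ be the first coordinate vector, and put $s=C_2h$. If the constant $C_2$ is large enough, Lemma 3.2 provides, for all small $h$, a distribution $H$ on $Z$ such that

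$$\tilde G_h=(1-s)G_h+sH\qquad\text{has}\qquad K_{\tilde G_h}(\theta)=-hMe_1.$$

Since $d_p(\tilde G_h,F)=O(h)$, the selected root is $\tau_h=T[\tilde G_h]=\theta+he_1+o(h)$.

Now $K_{\tilde G_h}(\tau_h)-K_{\tilde G_h}(\theta)=hMe_1$, and by (3.2) the part of this difference due to $sH$ is $o(h)$. Hence $K_{G_h}(\tau_h)-K_{G_h}(\theta)=hMe_1+o(h)$. By $B_1$ the same holds with $F$ in place of $G_h$. Subtraction gives

$$\int(\psi_{\tau_h}-\psi_\theta)\,d(G_h-F)=o(h). \tag{4.11}$$

The density of $G_h-F$ is bounded by $2c$ and vanishes outside $[-N,N+1]$. On that interval the argument of $\chi$ in $\psi_{\tau_h}(x)$ differs from $x-h$ by $o(h)$, uniformly in $x$. By (4.7) we may therefore replace $\psi_{\tau_h}$ by $\chi(\cdot-h)$ in (4.11). Applying (4.10) to $g=\chi_i(\cdot-h)-\chi_i$, we obtain

$$c\int_{-N}^N|\Delta_h^2\chi_i|\,dx=o(h).$$

The integral of $|\Delta_h^2\chi_i|$ over $|x|>N$ is at most $2h$ times the variation of $\chi_i$ on $\{|x|\ge N-1\}$. Letting $N\to\infty$ proves (1.3), and hence (a). ∎

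## 5. EXAMPLES AND CONCLUSION

An absolutely continuous score of bounded variation satisfies (1.3), because

$$\int|\Delta_h^2\chi|\,dx\le h\int|\chi'(x+h)-\chi'(x)|\,dx.$$

The following family shows that (1.3) holds for some singular scores and fails for others. For $0\le a_n\le1$ form the Riesz products

$$P_n(x)=\prod_{j=1}^n(1+a_j\cos4^jx),\qquad P_0=1,\qquad\Psi(x)=\lim_n\int_0^xP_n(y)\,dy.$$

We use three classical facts (Zygmund 1959, Chapter V, §7).

- The limit $\Psi$ exists and is continuous and nondecreasing. Its Fourier–Stieltjes series is the formal expansion of the infinite product.
- If $\sum a_n^2<\infty$, then $\Psi$ is absolutely continuous.
- If $\sum a_n^2=\infty$, then $\Psi'=0$ almost everywhere.

Take as location score

$$\chi(x)=\Psi(\max[-\pi,\min(\pi,x)]).$$

When all $a_n$ vanish, this is Huber's score with corners at $\pm\pi$. In every case $\chi$ is odd, bounded and nondecreasing. At the standard normal distribution $\Phi$ we have $K_\Phi(0)=0$ and $M=-\int x\chi(x)\,d\Phi(x)<0$.

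**Proposition 5.1:** *For this score, the root $0$ is Fréchet differentiable at $\Phi$ with respect to $d_k$, $d_L$ or $d_p$ if and only if $a_n\to0$.*

**Proof:** By Theorem 4.2 we must decide when (1.3) holds. Let $\|\cdot\|$ be the $L^1$ norm on $[-\pi,\pi]$. By continuity, the points within $h$ of $\pm\pi$ contribute $o(h)$ to the integrals concerned. So (1.3) is equivalent to $\|\Delta_h^2\Psi\|=o(h)$.

Write $\lambda=4^n$. The coefficient of $\sin\lambda x$ in the periodic function $\Psi(x)-x$ is $a_n/\lambda$. For $h=\pi/\lambda$ it follows that

$$\|\Delta_h^2\Psi\|\ge\Big|\int_{-\pi}^\pi\Delta_h^2\Psi(x)\sin\lambda x\,dx\Big|=4a_nh.$$

Hence $a_n\to0$ is necessary.

Conversely, $P_{n-1}$ is nonnegative, has norm $2\pi$, and has degree less than $\lambda/3$. Bernstein's inequality gives $\|P_{n-1}^{(j)}\|\le2\pi(\lambda/3)^j$. A primitive of $P_n-P_{n-1}=a_nP_{n-1}\cos\lambda x$ is

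$$\Psi_n(x)=a_n\operatorname{Re}\Big\{e^{i\lambda x}\sum_{j\ge0}(-1)^j(i\lambda)^{-j-1}P_{n-1}^{(j)}(x)\Big\}.$$

Thus $\|\Psi_n\|\le3\pi a_n/\lambda$, while direct differentiation of $P_n-P_{n-1}$ gives $\|\Psi_n''\|\le8\pi a_n\lambda/3$. We also have

$$\Delta_h^2\Psi=\sum_n\Delta_h^2\Psi_n,\qquad\|\Delta_h^2\Psi_n\|\le\min(4\|\Psi_n\|,\,h^2\|\Psi_n''\|).$$

Therefore

$$h^{-1}\|\Delta_h^2\Psi\|\le12\pi\sum_na_n\min\{4^nh,(4^nh)^{-1}\}.$$

The weights multiplying the $a_n$ have sum at most $8/3$, and each tends to zero with $h$. The right side therefore tends to zero if $a_n\to0$. ∎

This family separates the three criteria. The score is Lipschitz exactly when $\sum a_n<\infty$. Indeed, that condition bounds the $P_n$ uniformly. Conversely, a bounded derivative has bounded Fejér means at the origin, so its nonnegative Fourier coefficients are summable. Also, continuity of translation in the variation norm is equivalent to absolute continuity (Plessner 1929). We obtain the following comparison.

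| Property | Holds exactly when |
|---|---|
| Lipschitz condition of Clarke (1986) | $\sum a_n<\infty$ |
| Variation norm condition of Boos and Serfling (1980) | $\sum a_n^2<\infty$ |
| Fréchet differentiability at $\Phi$ | $a_n\to0$ |

For $a_n=n^{-1/2}$ the root is Fréchet differentiable although $\chi'=0$ almost everywhere. For $a_n\equiv1$ no differentiable selection exists, although $\chi$ is bounded, continuous and monotone and $K_\Phi$ is analytic.

We next take $F$ to be the empirical distribution $F_n$ of fixed real observations $X_1,\dots,X_n$.

**Theorem 5.1:** *Assume $B_0$ and (2.4) with $F=F_n$. The root $\theta$ is Fréchet differentiable with respect to $d_k$, with a derivative of full rank, if and only if $B_1$ holds and $\psi_\tau\to\psi_\theta$ uniformly on $E$ as $\tau\to\theta$. For $d_L$ or $d_p$ it is necessary and sufficient that, in addition, for each $i$,*

$$\psi(X_i+s,\theta)-\psi(X_i,\theta)=O(|s|),$$

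$$\psi(X_i+s,\tau)-\psi(X_i+s,\theta)-\psi(X_i,\tau)+\psi(X_i,\theta)=o(|s|+|\tau-\theta|). \tag{5.1}$$

**Proof:** Let $\epsilon<1/(4n)$. For each $i$, both $Q(u-\epsilon)$ and $Q(u+\epsilon)$ equal the $i$th order statistic on an interval of values of $u$ of length $1/n-2\epsilon$. The remaining values of $u$ have measure $2n\epsilon$. Also, point contaminations of size $\epsilon/2$ and Theorem 2.1 give $\epsilon\operatorname{osc}(g,E)\le4W_*(g,\epsilon)$.

It follows that, up to factors depending only on $n$, $W_k(g,\epsilon)$ equals $\epsilon\operatorname{osc}(g,E)$. In the same sense $W_L(g,\epsilon)$ and $W_p(g,\epsilon)$ equal

$$\epsilon\operatorname{osc}(g,E)+\sum_i\operatorname{osc}(g,J_i),$$

where $J_i$ is the interval of radius $\epsilon$ about $X_i$, closed for $d_L$ and open for $d_p$. Since $\psi_\tau\to\psi_\theta$ pointwise, the oscillation of $\psi_\tau-\psi_\theta$ on $E$ tends to zero exactly when the convergence is uniform. Substitution in (4.2) gives the stated conditions, and Theorem 4.1(ii) applies. ∎

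The next corollary answers the question in section 5 of Clarke (1986). Under his conditions the root is locally unique, so the statements apply to his functional $T$ itself. The observations are standardized as after (4.6), so that the $X_i$ are the residuals.

**Corollary 5.1:** *Let $\psi$ be given by (4.6), with (2.4) and $K_{F_n}(\theta)=0$. Let $\chi$ be bounded and Lipschitz, and differentiable except at finitely many corners, where its one-sided derivatives $\chi'_+$ and $\chi'_-$ exist and differ. Suppose that some $X_i$ is a corner.*

*(i) The root is not Fréchet differentiable at $F_n$ with respect to $d_L$ or $d_p$.*

*(ii) For location with scale, it is not Fréchet differentiable with respect to $d_k$ either.*

*(iii) For location alone, it is Fréchet differentiable with respect to $d_k$ if and only if*

$$\sum_i\chi'_+(X_i)=\sum_i\chi'_-(X_i)\ne0.$$

**Proof:** Since $K_{F_n}$ is Lipschitz near $\theta$, any derivative has full rank, by Lemmas 3.2 and 3.3. So Theorem 5.1 applies.

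Let $X_i$ be a corner, and take $\tau=\theta+se_1$ with $s>0$. The left side of (5.1) is

$$-\Delta_s^2\chi(X_i)=-s\{\chi'_+(X_i)-\chi'_-(X_i)\}+o(s).$$

This is not $o(s)$, which proves (i).

In case (ii), $nK_{F_n}(\theta+t)$ is the sum of a linear function of $t$, a term $o(|t|)$, and

$$\tfrac12\sum_yn_y\{\chi'_+(y)-\chi'_-(y)\}\,|t_1+yt_2|.$$

Here $y$ runs through the occupied corners, and $n_y$ is the number of observations at $y$. The summands fail to be differentiable along distinct lines, so their sum is not linear. Being positively homogeneous, it is not differentiable at $t=0$. Thus $B_1$ fails.

In case (iii), uniform convergence follows from the Lipschitz condition, and the displayed condition is exactly $B_1$. ∎

Consider for example Huber's location score $\max[-k,\min(k,x)]$, with at least one residual in $(-k,k)$. The root is then unique for all $G$ near $F_n$. The functional is differentiable for $d_k$ exactly when the two corners carry equally many residuals. It is differentiable for $d_L$ or $d_p$ exactly when neither corner carries any. At the sample $(-k,0,k)$ it is therefore differentiable for $d_k$ only, and at $(-k/2,-k/2,k)$ for none of the three metrics.

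In conclusion, neither a Lipschitz condition nor control of generalized Jacobians is needed for Fréchet differentiability, although they remain useful for local uniqueness. For a bounded nondegenerate psi function that is continuous in the parameter, and for the three usual metrics, differentiability with full rank is decided by the derivative of $K_F$ at one point and the two estimates (4.2).

## 6. APPENDIX

One measurability lemma is needed for Theorem 2.1.

**Lemma 6.1:** *Let $g$ be a bounded real Borel function on $R$. Let $J(u)$ be either the ball $U_\epsilon(u)$, $u\in R$, or a nonempty closed interval of $R=E$ whose endpoints, possibly infinite, are Borel functions of $u\in(0,1)$. Then $\operatorname{osc}(g,J(u))$ is measurable. For each $\eta>0$ there are measurable $y_\pm(u)\in J(u)$ with*

$$g(y_+(u))-g(y_-(u))\ge\operatorname{osc}(g,J(u))-\eta.$$

**Proof:** The graph of $g$ is a subset of a separable metric space, so it contains a dense sequence $(y_j,g(y_j))$. The supremum of $g$ over an open set equals its supremum over the $y_j$ in that set. In the case of intervals, add the finite endpoints to the list of candidates $y_j$. Then $\sup_{J(u)}g$ is a supremum over countably many measurable candidates, and so is measurable.

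Let $y_+(u)$ be the first candidate in $J(u)$ at which $g$ is within $\eta/2$ of this supremum. The same argument applied to $-g$ gives $y_-$. ∎

**Proof of Theorem 2.1:** Denote the supremum in the theorem by $S$.

Consider first $d_k$ and $d_L$. Put $a=0$ for $d_k$ and $a=\epsilon$ for $d_L$. Then $d_*(G,F)\le\epsilon$ is equivalent to

$$F(x-a)-\epsilon\le G(x)\le F(x+a)+\epsilon\qquad\text{for all }x. \tag{6.1}$$

Let $J(u)=[Q(u-\epsilon)-a,\,Q(u+\epsilon)+a]\cap E$. If (6.1) holds, then

$$G(Q(u+\epsilon)+a)\ge u\quad(u+\epsilon<1),\qquad F(G^{-1}(u)+a)\ge u-\epsilon.$$

Hence the quantile $G^{-1}(u)$ lies in $J(u)$, as does $Q(u)$. Since

$$\int g\,d(G-F)=\int_0^1\{g(G^{-1}(u))-g(Q(u))\}\,du,$$

we obtain $S\le W_*(g,\epsilon)\le W_*(g,2\epsilon)$.

Conversely, let $y(u)\in J(u)$ be measurable. Then $y(u)\le x$ implies $u\le F(x+a)+\epsilon$, and $u<F(x-a)-\epsilon$ implies $y(u)\le x$. So the distribution of $y$ under Lebesgue measure on $(0,1)$ satisfies (6.1). Applying this to the functions $y_\pm$ of Lemma 6.1 and letting $\eta\to0$ gives $W_*(g,\epsilon)\le2S$.

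For $d_p$ we use the theorem of Strassen (1965), in the form for separable metric spaces given by Dudley (2002, §11.6). It states that if $d_p(G,F)<\delta$, then there are random elements $X,Y$ with distributions $F,G$ whose distance exceeds $\delta$ with probability at most $\delta$. For $d_p(G,F)\le\epsilon$, take $\delta=3\epsilon/2$. Outside an event of probability at most $2\epsilon$,

$$|g(Y)-g(X)|\le\operatorname{osc}(g,U_{2\epsilon}(X)).$$

Taking expectations gives $S\le W_p(g,2\epsilon)$.

For the lower bound, apply Lemma 6.1 to the balls $U_\epsilon(x)$. The images of $F$ under $y_\pm$ are within Prokhorov distance $\epsilon$ of $F$, whence

$$\int\operatorname{osc}(g,U_\epsilon(x))\,dF(x)\le2S.$$

The distributions $(1-\epsilon)F+\epsilon\delta_x$, where $\delta_x$ is the point mass at $x\in R$, are also within distance $\epsilon$ of $F$. Hence $\epsilon\operatorname{osc}(g,R)\le2S$. Adding the two inequalities gives $W_p(g,\epsilon)\le4S$. ∎
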